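# Sharp Step Sizes and Rates for Primal–Dual Variational Inference, from Nearly Convex to Ill-Conditioned Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case nonconvex convergence rate of PD-VI, the mini-batch primal–dual method of Lyu, Yu, Ma and Shi (2026) for mean-field variational inference. Suppose there are $n$ samples, batches have size $m$, and each loss has curvature in $[-\rho,L]$ once its local variables are minimized out. We show that the best constant in the $O(1/T)$ rate of the unmodified algorithm has order

$$\Lambda=\rho+\sqrt{L\rho\,n/m}+\big(L\rho\min\{L,\rho\}\big)^{1/3}\,n^{2/3}/m .$$

Under the original assumptions $\rho=L\kappa$, where $\kappa$ is the condition number of the local variables. The previous constant was $L\kappa^2n/m$. For nearly convex models, with stationarity measured by the Moreau envelope, the admissible step can greatly exceed $1/L$. PD-VI then attains the accelerated complexity $\sqrt{nL\rho}/\varepsilon^2$ without an outer loop. Quadratic instances give matching lower bounds for every step size. In a broad regime we also locate the divergence threshold with its exact leading constant.

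## 1. Introduction

Bayesian models with one latent variable per observation rarely have tractable posteriors. Mean-field variational inference (MFVI) fits a product distribution instead. The resulting objective is a finite sum in which each term has its own local parameters and all terms share global ones. Lyu et al. (2026) proposed PD-VI for this problem and proved an $O(1/T)$ nonconvex rate with a constant step size. Their Theorem 4.6(iii) leaves two questions open.

The first concerns *local conditioning*. Their step is of order $m/(nL\kappa^2)$, so the bound on total work is $\kappa^2$ times that of full-batch alternating minimization. It does not show that mini-batching helps.

The second concerns *near convexity*. Their step drops by a factor of at least $n/m$ as soon as convexity fails, however slightly. It does not show whether the method benefits from being close to a convex problem.

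Our contributions answer both questions.

- **General nonconvex models.** Under the original assumptions, we prove the rate constant $L(\kappa+\sqrt{\kappa n/m}+\kappa^{1/3}n^{2/3}/m)$ when the local variables are refreshed once at output. For the stored iterates studied by Lyu et al., we prove $L(\kappa+n/m)$.
- **Weakly convex models.** For $\rho\le L$ and $m\ge2$, we prove the rate constant $\sqrt{L\rho n/m}+(L\rho^2)^{1/3}n^{2/3}/m$.
- **Sharpness.** No constant step improves these orders. In the general case this is proved for $2\le\kappa\le n-1$. When $(n/\kappa)^{1/3}\ll m\ll n/\kappa$, the convergence threshold is $(1+o(1))L^{-1}\sqrt{m/(\kappa n)}$.

**Table 1.** Constants in the $O(1/T)$ rate of PD-VI, omitting the initial gap. Section 3.2 defines the stationarity measures.

| Analysis | Measure | Constant | Lower bound |
|---|---|---|---|
| Lyu et al. (2026) | global gradient, stored local variables | $L\kappa^2n/m$ | none |
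| Acar et al. (2021), applied to the reduced losses | reduced gradient | $L\kappa n/m$ | none |
| Theorem 4.5(ii) | full gradient, stored local variables | $L(\kappa+n/m)$ | matching |
| Theorem 4.5(i) | full gradient, refreshed local variables | $\Lambda$ with $\rho=L\kappa$ | matching |
| Theorem 4.6 | Moreau gradient | $\Lambda$ with $\rho\le L$ | matching |

## 2. Related Works

**Primal–dual algorithms.** With the local variables minimized out, PD-VI is FedDyn (Acar et al., 2021), whose nonconvex bound is linear in $n/m$. It is also the mini-batch form of Point-SAGA (Defazio, 2016; Condat & Richtárik, 2024). Dai & Yan (2026) note the link between these two methods for $m=1$. Condat & Richtárik (2024) already give an accelerated strongly convex rate, so we concentrate on nonconvex problems.

**Variance reduction.** The factor $n^{2/3}$ goes back to Allen-Zhu & Hazan (2016) and Reddi et al. (2016). SPIDER and PAGE reduce it to $\sqrt n$ (Fang et al., 2018; Li et al., 2021), which is optimal for smooth components (Peng et al., 2026). Applied to our reduced losses, their guarantees give a work constant $L\kappa\sqrt n$. Full-batch alternating minimization gives $Ln$. For $m=1$, our constant is smaller than both when $n^{1/4}\ll\kappa\ll n$. At $\kappa=\sqrt n$, for example, it is $Ln^{5/6}$ against $Ln$. For bounded $\kappa$, PAGE has the better work bound.

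**Unequal curvature bounds.** Variance estimates involving the product $L\rho$ appear in Allen-Zhu & Yuan (2016), Allen-Zhu (2017) and Condat & Richtárik (2025). Our Lemma A.2 is a variant of their inequalities. For weakly convex components, the multi-loop methods RapGrad (Lan & Yang, 2019) and Natasha (Allen-Zhu, 2017) have work constants $\tilde O(n\rho+\sqrt{nL\rho})$ and, in its parameter range, $n^{2/3}(L\rho^2)^{1/3}$. We show that the plain primal–dual iteration attains the orders $\sqrt{nL\rho}$ and $n^{2/3}(L\rho^2)^{1/3}$ on either side of $\rho=L/n$. For $\rho\le L/n$, the order $\sqrt{nL\rho}$ agrees with the linear-span lower bounds of Zhou & Gu (2019) and Han et al. (2024).

**Envelope functions.** Our proofs borrow the Douglas–Rachford envelope (see Themelis & Patrinos, 2020), the Moreau-envelope argument of Davis & Drusvyatskiy (2019), and the saddle envelope of minimax optimization (see Grimmer et al., 2023). We apply the last to a minimization problem, minimizing along the consensus subspace and maximizing across it.

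## 3. Methods

### 3.1 Notations

An *array* is a tuple $a=(a_1,\dots,a_n)$ of vectors in $\mathbb R^d$. Arrays carry the inner product $\langle a,b\rangle=\frac1n\sum_i\langle a_i,b_i\rangle$, and vectors are identified with constant arrays. We write $\bar a$ for the mean and $a^\circ=a-\bar a$, so that $\|a\|^2=\|\bar a\|^2+\|a^\circ\|^2$. Throughout, $n\ge2$ and $\omega=m/n$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

### 3.2 Preliminary

The negative evidence lower bound has the form $f(\phi,\lambda)=\frac1n\sum_i f_i(\phi_i,\lambda)$. We assume $f^*=\inf f>-\infty$. Define the reduced losses

$$F_i(\lambda)=\min_{\phi_i}f_i(\phi_i,\lambda),\qquad F=\frac1n\sum_iF_i,\qquad \mathbf F(y)=\frac1n\sum_iF_i(y_i).$$

We measure stationarity in all variables by

$$\mathcal R(\phi,\lambda)=\|\nabla_\lambda f(\phi,\lambda)\|^2+\frac1n\sum_i\|\nabla_{\phi_i} f_i(\phi_i,\lambda)\|^2 .$$

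Lyu et al. bound the first term. For $\rho$-weakly convex problems we use the squared gradient of the Moreau envelope,

$$\mathcal M(x)=\|\nabla F(\hat x)\|^2=64\rho^2\|x-\hat x\|^2,\qquad \hat x=\arg\min_w\{F(w)+4\rho\|w-x\|^2\}.$$

### 3.3 Algorithms

PD-VI starts from $\lambda_i^0=\lambda_0^0=\gamma^0$, $\boldsymbol\mu_i^0=0$ and $h^0=0$. We let $\phi_i^0$ minimize $f_i(\cdot,\gamma^0)$, a choice that does not affect the updates. Define the virtual variables

$$(\tilde\phi_i^{t},\tilde\lambda_i^{t})=\arg\min_{\phi_i,\lambda_i}\Big\{f_i(\phi_i,\lambda_i)+\langle\boldsymbol\mu_i^{t-1},\lambda_i\rangle+\frac1{2\eta}\|\lambda_i-\lambda_0^{t-1}\|^2\Big\}.$$

Iteration $t$ has three steps.

1. Draw a set $S_t$ of $m$ indices uniformly, independently of the past.
2. For $i\in S_t$, set $(\phi_i^t,\lambda_i^t)=(\tilde\phi_i^t,\tilde\lambda_i^t)$ and $\boldsymbol\mu_i^t=\boldsymbol\mu_i^{t-1}+(\lambda_i^t-\lambda_0^{t-1})/\eta$. Leave the other indices unchanged.
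3. Set $\gamma^t=\frac1m\sum_{i\in S_t}\lambda_i^t$, $\;h^t=h^{t-1}+\frac1n\sum_{i\in S_t}(\lambda_i^t-\lambda_0^{t-1})$, and $\lambda_0^t=\gamma^t+h^t$.

The preconditioned method P²D-VI uses a separate step $\eta_j$ on block $j$ of $\lambda$.

## 4. Theoretical Analysis

Assumptions 4.1, 4.2 and 4.4 come from Lyu et al. Assumption 4.3 quantifies near convexity.

**Assumption 4.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.2 (Strong convexity in $\phi$).** Each $f_i$ is $C^2$, and $\nabla^2_{\phi\phi}f_i\succeq\mu I$ for some $\mu>0$.

**Assumption 4.3 (Weak convexity).** For some $0<\rho\le L$, each $F_i+\frac\rho2\|\cdot\|^2$ is convex.

**Assumption 4.4 (Block-wise smoothness).** Each $\nabla_\phi f_i$ is $L_\phi$-Lipschitz, and block $j$ of $\nabla_\lambda f_i$ is $L_j$-Lipschitz, in all variables jointly.

We write $\kappa=L/\mu$; Lyu et al. use this letter for $L^2/\mu^2$. Define

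$$\Lambda=\rho+\sqrt{L\rho/\omega}+\big(L\rho\min\{L,\rho\}\big)^{1/3}n^{2/3}/m,$$

$$\Delta=F(\gamma^0)-f^*,\qquad\sigma^2=\frac1n\sum_i\|\nabla F_i(\gamma^0)\|^2,\qquad\Delta_0=\Delta+\sigma^2/L .$$

The term $\sigma^2/L$ is the cost of starting the multipliers at zero. Starting instead at $\boldsymbol\mu_i^0=\nabla F(\gamma^0)-\nabla F_i(\gamma^0)$ is equivalent to adding $\langle\boldsymbol\mu_i^0,\lambda\rangle$ to $f_i$. This leaves $f$ unchanged and gives $\Delta_0\le3\Delta$.

**Theorem 4.5 (Nonconvex).** *Let Assumptions 4.1 and 4.2 hold, and put*

$$\rho=L\kappa,\qquad\delta=\sqrt{\eta\rho\,(1+\eta Ln/m^2)},\qquad\Theta=\delta\big(\sqrt{\eta L/\omega}+10\big).$$

*If $\Theta<1$, then PD-VI satisfies*

$$\text{(i)}\quad\sum_{t\ge0}\mathbb E\,\mathcal R(\tilde\phi^{t+1},\gamma^t)\le\frac{6\Delta_0}{\eta(1-\Theta)^2},\tag{1}$$

$$\text{(ii)}\quad\sum_{t\ge0}\mathbb E\,\mathcal R(\phi^{t},\gamma^t)\lesssim\Big(1+\frac{\eta L}{\omega}\Big)^2\frac{\Delta_0}{\eta(1-\Theta)^2}.\tag{2}$$

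*Moreover, $\Theta\le3/4$ if $\eta\le1/(200\Lambda)$, and also if $\eta\le1/(200L(\kappa+n/m))$.*

These two step sizes give the rates $O(\Lambda\Delta_0/T)$ and $O(L(\kappa+n/m)\Delta_0/T)$ at a uniformly random $t<T$. Forming $\tilde\phi^{t+1}$ at that single time costs one pass over the data.

**Theorem 4.6 (Weakly convex).** *There is a universal $c>0$ such that, under Assumptions 4.1–4.3 with $m\ge2$ and $\eta\le c/\Lambda$,*

$$\sum_{t\ge0}\mathbb E\,\mathcal M(\gamma^t)\lesssim\Delta_0/\eta .\tag{3}$$

This bound does not depend on $\mu$. For $m=2$ and $\rho\le L/n$, it gives $\mathbb E\mathcal M\le\varepsilon^2$ after $O(\sqrt{nL\rho}\,\Delta_0/\varepsilon^2)$ local solves.

The next theorem shows that all three bounds are sharp. We call the setting of Theorem 4.5 with $2\le\kappa\le n-1$ *class I*, and that of Theorem 4.6 *class II*. Put

$$D_*=\frac{\rho^2k}{n-k},\quad k=\Big\lfloor\frac n{1+\kappa}\Big\rfloor\quad\text{(class I)},\qquad D_*=\Big(1-\frac1n\Big)L\rho\quad\text{(class II)}.$$

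In both classes $D_*\ge L\rho/3$.

**Theorem 4.7 (Lower bounds).** *In either class, if $\eta\rho\ge1$, some instance has a local subproblem without a minimizer. If $\eta\rho<1$, the following hold, with quadratic instances.*

1. *If $\eta^2D_*>\omega$, there is an instance with strongly convex $F$ on which $\|\mathbb E\gamma^t\|$ grows geometrically.*
2. *There is an instance on which the sum in (1) (class I) or in (3) (class II) is $\gtrsim\Lambda\Delta_0$.*
3. *In class I, there is an instance on which the sum in (2) is $\gtrsim L(\kappa+n/m)\Delta_0$.*

**Corollary 4.8 (Exact threshold).** *Let $\kappa\ge2$, $\kappa m/n\to0$ and $n/(\kappa m^3)\to0$. Take $\eta=\frac\alpha L\sqrt{m/(\kappa n)}$ with $\alpha>0$ fixed. If $\alpha<1$, then (1) eventually holds on every instance. If $\alpha>1$, then PD-VI eventually diverges on some instance.*

Indeed, in this limit $\eta\rho\to0$, $\Theta\to\alpha$ and $\eta^2D_*/\omega\to\alpha^2$.

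**Corollary 4.9 (Preconditioning).** *Under Assumptions 4.2 and 4.4, put $\kappa=L_\phi/\mu$ and $s=(\sum_j\eta_j^2L_j^2)^{1/2}$. If*

$$200\,s\,\big(\kappa+\sqrt{\kappa n/m}+\kappa^{1/3}n^{2/3}/m\big)\le1,$$

*then P²D-VI satisfies*

$$\sum_{t\ge0}\sum_j\eta_j\mathbb E\|(\nabla_\lambda f(\tilde\phi^{t+1},\gamma^t))_j\|^2\le96\Big(\Delta+\frac1{sn}\sum_{i,j}\eta_j\|(\nabla F_i(\gamma^0))_j\|^2\Big).$$

The formal preconditioned theorem of Lyu et al. has an additional condition that forces every $\eta_j$ below $1/\max_kL_k$. Corollary 4.9 removes it, so $\eta_j$ can scale as $1/L_j$ however different the blocks are.

All proofs are in the appendix.

## 5. Conclusion and Discussion

One expression, $\Lambda$, describes PD-VI from nearly convex to badly conditioned models. The lower bounds concern this algorithm and its time-averaged residuals, and they are not lower bounds for all algorithms. We leave open the case $m=1$ of Theorem 4.6 when $\rho\ll L/n$, and sharpness when $\kappa>n-1$. Like Lyu et al., we assume exact local solves.

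## Appendix A. Proofs for Section 3 (Methods)

### A.1 Curvature of the reduced losses

**Lemma A.1.** *Under Assumptions 4.1 and 4.2, $F_i$ is $C^2$ and $-L\kappa I\preceq\nabla^2F_i\preceq LI$.*

*Proof.* Let $H$ be the Hessian of $f_i$ at the minimizing $\phi_i$, and put $N=H_{\phi\phi}^{-1}H_{\phi\lambda}$. The implicit function theorem gives

$$\nabla^2F_i=\begin{bmatrix}H_{\lambda\phi}&H_{\lambda\lambda}\end{bmatrix}\begin{bmatrix}-N\\I\end{bmatrix}\preceq H_{\lambda\lambda}.\tag{4}$$

Since $H_{\phi\phi}^2+H_{\phi\lambda}H_{\lambda\phi}\preceq L^2I$, we have $I+NN^\top\preceq\kappa^2I$. The two factors in (4) therefore have norms at most $L$ and $\kappa$. ∎

In both theorems, then, $\mathbf F$ has curvature in $[-\rho,L]$. The subproblems have unique minimizers when $\eta\rho<1$.

**Lemma A.2.** *For arrays $y,z$, put $y'=y-z$ and $q'=\nabla\mathbf F(y)-\nabla\mathbf F(z)$. Then*

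$$\|q'\|^2\le L\rho\|y'\|^2+2(L-\rho)\big(\mathbf F(y)-\mathbf F(z)-\langle\nabla\mathbf F(z),y'\rangle\big).\tag{5}$$

*If $\rho\le L$, then also*

$$\langle q',y'\rangle\ge\|q'\|^2/L-2\rho\|y'\|^2.\tag{6}$$

*Proof.* Let $B$ be the last bracket in (5). Both $\mathbf F+\frac\rho2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-\mathbf F$ are convex and $(L+\rho)$-smooth. Hence

$$B+\frac\rho2\|y'\|^2\ge\frac{\|q'+\rho y'\|^2}{2(L+\rho)},\qquad\frac L2\|y'\|^2-B\ge\frac{\|q'-Ly'\|^2}{2(L+\rho)}.$$

Adding these with weights $2L$ and $2\rho$ gives (5). Averaging (5) over the two orders of $y,z$ gives $\|q'\|^2\le L\rho\|y'\|^2+(L-\rho)\langle q',y'\rangle$. Now use $-\rho\langle q',y'\rangle\le\rho^2\|y'\|^2$. ∎

### A.2 The reduced recursion

Set $x_t=\gamma^t$, $z_t=(\lambda_i^t)_i$, $g_t=(-\boldsymbol\mu_i^t)_i$ and $y_t=(\tilde\lambda_i^{t+1})_i$. Dropping the time index, define

$$q=\nabla\mathbf F(y),\quad v=\bar q,\quad e=q-g,\quad V=\|e^\circ\|^2,\quad u=y-z,\quad r=\nabla\mathbf F(z)-g .$$

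A superscript $+$ denotes the next iterate, and a dot denotes an increment, as in $\dot x=x^+-x$. We write $a_S$ for the mean of $a$ over the next batch, and $\mathbb E_t$ for expectation over that batch.

By induction $h^t=-\eta\bar g_t$. The optimality conditions of the subproblems then give

$$\bar y=x-\eta v,\quad y^\circ=-\eta e^\circ,\quad x^+=y_S,\quad g^+=g+\mathbf 1_Se,\quad z^+=z+\mathbf 1_Su .\tag{7}$$

Sampling without replacement satisfies $\mathbb E_t\|a_S-\bar a\|^2=\theta\|a^\circ\|^2$, where $\theta=\frac{n-m}{m(n-1)}\le\frac1m$. Therefore

$$\begin{gathered}\mathbb E_t\dot x=-\eta v,\qquad\mathbb E_t\|\dot x\|^2=\eta^2(\|v\|^2+\theta V),\qquad\mathbb E_t\dot g=\omega e,\\ \mathbb E_t\|\dot g\|^2=\omega\|e\|^2,\qquad\mathbb E_t\|\bar g^+-\bar g\|^2=\omega^2(\|\bar e\|^2+\theta V).\end{gathered}\tag{8}$$

The entry $r_i$ vanishes once $i$ has been drawn, so $\mathbb E\|r_t\|^2=(1-\omega)^t\sigma^2$. Finally, $y$ attains the minimum in

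$$\Psi=\min_{a}\Big\{\mathbf F(a)-\langle g^\circ,a\rangle+\frac1{2\eta}\|a-x\|^2\Big\},\qquad\text{and}\qquad\Psi_0\le F(x_0).$$

## Appendix B. Proofs for Section 4 (Analysis)

### B.1 Nonconvex Analysis

Fix a horizon $T$. For a scalar process $N$, write $[N]=\mathbb E(\omega\sum_{t<T}N_t+N_T)$. For a vector or array process $a$, define the norm $|a|=[\|a\|^2]^{1/2}$. Summing over $t$ shows that

$$N_0=0,\quad\mathbb EN_{t+1}\le(1-\omega)\mathbb EN_t+\mathbb EK_t\quad\Longrightarrow\quad[N]\le\sum_{t<T}\mathbb EK_t .\tag{9}$$

Put

$$A=\sum_{t<T}\mathbb E\|v_t\|^2+\tfrac12\mathbb E\|v_T\|^2,\qquad W=[V],\qquad b=1+\frac{\eta L}{m\omega},\qquad b'=b+\eta L+\frac1n .$$

Then $|v|^2\le2A$ and $|r|=\sigma$. We derive the theorem from Lemmas B.1–B.3, which follow its proof.

*Proof of Theorem 4.5.* Let $\Gamma=\delta\sqrt{\eta L/\omega}$, so that $\Theta=\Gamma+10\delta$. The hypothesis gives $\Gamma<1$ and $\delta<1/10$. Also

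$$\delta^2=\eta\rho+\frac{\eta^2L\rho}{m\omega},\qquad\eta L\le\eta\sqrt{L\rho}\le\delta^2,\qquad b'\le2b .$$

Set $X=\sqrt A$, $Y=\sqrt{b'W/2}$ and $Q=\sqrt{\Delta_0/\eta}$. Insert Lemma B.2 into Lemma B.3 and multiply by $\sqrt{b'/2}$. This bounds $Y$ by a combination of $X$, $Y$ and $Q$.

- Since $\eta^2L\rho b'/\omega\le\Gamma^2(1+\delta^2)+\delta^4$, the coefficient of $X$ is at most $(\Gamma+1.5\delta^2)+12\delta^2+2\delta\le\Gamma+3.5\delta$.
- The coefficient of $Y$ is $5\eta\sqrt{L\rho/(m\omega)}+2\sqrt{\eta\rho}+2\eta\sqrt{L\rho}\le\sqrt{29}\,\delta+2\delta^2\le6\delta$.
- The coefficient of $Q$ is at most $\sqrt6\,\delta$.

Together with Lemma B.1, this gives

$$(1-6\delta)Y\le(\Gamma+3.5\delta)X+3\delta Q,\qquad(1-\delta/2)X\le Q+Y .$$

Eliminating $Y$ yields $X\le Q':=Q/(1-\Theta)$. The first inequality then yields $Y\le Q'$. Thus $A\le Q'^2$ and $W\le2Q'^2$.

(i) We have $\nabla f_i(\tilde\phi_i,y_i)=(0,q_i)$, so

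$$\mathcal R(\tilde\phi^{t+1},x_t)^{1/2}\le\|v_t\|+L\|y_t-x_t\|\le(1+\eta L)\|v_t\|+\eta L\sqrt{V_t}.$$

Moreover $\eta^2L^2\sum_{t<T}\mathbb EV_t\le\Gamma^2W$. By Minkowski's inequality, the sum over $t<T$ in (1) is at most $(1.01+\sqrt2)^2Q'^2\le6Q'^2$. Let $T\to\infty$.

(ii) Likewise $\nabla f_i(\phi_i,z_i)=(0,g_i+r_i)$, so

$$\mathcal R(\phi^t,x_t)^{1/2}\le\|\bar g_t\|+\|r_t\|+L\|x_t-z_t\|.$$

By (8) and convexity, $\mathbb E_t\|\bar g^+\|^2\le(1-\omega)\|\bar g\|^2+\omega\|v\|^2+\omega^2V$. Hence (9) gives $|\bar g|^2\le\omega(A+W)$. Lemma B.2 gives $|x-z|\le|u|+\eta\sqrt{2A+W}\lesssim\eta Q'/\sqrt\omega$. Since $\sum_{t<T}\mathbb E\|a_t\|^2\le|a|^2/\omega$, the sum in (2) is

$$\lesssim Q'^2+\frac{L\Delta_0}\omega+\Big(\frac{\eta L}\omega\Big)^2Q'^2\lesssim\Big(1+\frac{\eta L}\omega\Big)^2Q'^2 .$$

Either of the two stated step bounds gives $\delta^2\le200^{-1}+200^{-2}$ and $\Gamma^2\le200^{-2}+200^{-3}$. Hence $\Theta\le3/4$. ∎

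**Lemma B.1.** $(1-\eta L/2)A\le\Delta/\eta+b'W/2$.

*Proof.* Evaluate the objective defining $\Psi^+$ at $y+\dot x+\eta\dot g^\circ$. The upper curvature bound gives

$$\Psi^+-\Psi\le\langle v,\dot x\rangle+\frac L2\|\dot x\|^2+\eta\langle e^\circ,\dot g^\circ\rangle-\frac\eta2(1-\eta L)\|\dot g^\circ\|^2 .$$

By (8), $\mathbb E_t\|\dot g^\circ\|^2\ge\omega(1-1/n)V$. Consequently

$$\mathbb E_t\Psi^+-\Psi\le-\eta(1-\eta L/2)\|v\|^2+\eta\omega b'V/2 .$$

The upper curvature bound also gives

$$f^*\le F(\bar y)\le\mathbf F(y)-\langle q,y^\circ\rangle+\tfrac L2\eta^2V=\mathbf F(y)-\langle g,y^\circ\rangle+\eta(1+\eta L/2)V.\tag{10}$$

Thus $\Psi\ge f^*+\frac\eta2\|v\|^2-\frac\eta2(1+\eta L)V$. Sum the one-step inequality over $t<T$ and use this lower bound at time $T$. ∎

**Lemma B.2.** $|u|\le\eta\big(\sqrt{2/\omega}+12\big)\sqrt A+\eta\big(5/\sqrt{m\omega}+2\big)\sqrt W$.

*Proof.* Write $\|(z^+)^\circ\|^2=\|z^+-\bar y\|^2-\|\bar z^+-\bar y\|^2$, and apply Jensen's inequality to the last term. This gives

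$$\mathbb E_t\|(z^+)^\circ\|^2\le(1-\omega)\|z^\circ\|^2+\omega\|\bar u\|^2+\omega\eta^2V .$$

By (9), $|z^\circ|\le|\bar u|+\eta\sqrt W$. Since $u=\bar u+y^\circ-z^\circ$, we obtain

$$|u|\le\sqrt2\,|\bar u|+2\eta\sqrt W.\tag{11}$$

Let $a=x-\bar z$, so that $\bar u=a-\eta v$. By (7), $a^+=(1-\omega)(a-\eta v)+\xi$, where $\xi$ is the centered sampling error of the array $(1-\omega)y+\omega z$. Split $a=\alpha+\beta$, where $\alpha_0=\beta_0=0$ and

$$\alpha^+=(1-\omega)(\alpha-\eta v),\qquad\beta^+=(1-\omega)\beta+\xi .$$

Convexity gives $\|\alpha^+\|^2\le(1-\omega)\|\alpha\|^2+\eta^2\|v\|^2/\omega$, so $|\alpha|\le\eta\sqrt{A/\omega}$. Since $\mathbb E_t\xi=0$, (9) also gives

$$|\beta|\le\frac{(1-\omega)|y^\circ|+\omega|z^\circ|}{\sqrt{m\omega}}\le\eta\sqrt{\frac W{m\omega}}+\frac{|\bar u|}{\sqrt n}.$$

Therefore

$$(1-n^{-1/2})|\bar u|\le\eta(\omega^{-1/2}+\sqrt2)\sqrt A+\eta\sqrt{W/(m\omega)}.$$

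For $n\ge2$, the factor $(1-n^{-1/2})^{-1}$ is at most both $3.42$ and $1+3.42\sqrt\omega$. Substitute in (11). ∎

The next lemma shows that the multipliers vary at the scale $\sqrt{L\rho}$, although an individual gradient can vary at the scale $\rho$.

**Lemma B.3.** $\sqrt W\le\sqrt{L\rho}\,|u|+\sqrt{6\rho\Delta_0}+2\sqrt{\eta\rho}\,(\sqrt A+\sqrt W)$.

*Proof.* Let $\mathcal L=\mathbf F(z)+\langle g,x-z\rangle$ and $B=\mathbf F(y)-\mathbf F(z)-\langle g,u\rangle$. Since $x^+-y_i=\eta(e_i-e_S)$,

$$\mathbb E_t\mathcal L^+-\mathcal L=-\eta\langle\bar g,v\rangle+\omega B+\frac\eta n\mathbb E_t\sum_{i\in S}\|e_i-e_S\|^2\le-\eta\langle\bar g,v\rangle+\omega B+\omega\eta V .$$

We have $\mathcal L_0=F(x_0)$, and (10) reads $f^*\le\mathcal L+B-\eta\langle\bar g,v\rangle+\eta(1+\eta L/2)V$. Summing over $t<T$ and using this at time $T$ gives

$$-[B]\le\Delta-\eta\sum_{t\le T}\mathbb E\langle\bar g_t,v_t\rangle+\tfrac32\eta W .$$

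By (8), $\mathbb E_t\|\bar g^+\|^2-\|\bar g\|^2\le2\omega\langle\bar g,v\rangle+\omega^2(2\|v\|^2+V)$. As $\bar g_0=0$, this gives $-\sum_{t\le T}\mathbb E\langle\bar g_t,v_t\rangle\le2A+W/2$. Hence $-[B]\le\Delta+2\eta(A+W)$.

Now apply (5). Here $q'=e-r$, the bracket equals $B-\langle r,u\rangle$, and $0\le\rho-L\le\rho$. Thus

$$|e-r|^2\le L\rho|u|^2+2\rho\sigma|u|+2\rho\Delta+4\eta\rho(A+W).$$

The first two terms total at most $(\sqrt{L\rho}\,|u|+\sqrt\kappa\,\sigma)^2$. Conclude using $\sqrt W\le|e-r|+\sigma$ and $2\sqrt\kappa\,\sigma+\sqrt{2\rho\Delta}\le\sqrt{6\rho\Delta_0}$. ∎

### B.2 Weakly Convex Analysis

Put $\ell=8\rho$ and $\tau=1/60$. The hypothesis $\eta\le c/\Lambda$ gives

$$\eta\rho\le c,\qquad\eta^2L\rho/\omega\le c^2,\qquad\eta^3L\rho^2/(m\omega^2)\le c^3.\tag{12}$$

Theorem 4.6 follows from the next two lemmas, for sufficiently small $c$.

**Lemma B.4.** *If $\eta\ell\le\tau\omega$, then $\sum_t\mathbb E\mathcal M(x_t)\le9\Delta_0/\eta$.*

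*Proof.* Let $M=\omega/(\eta^2\ell)$. Then $1/M\le\tau\eta$, and $L\le\tau M$ by (12). For a vector $w$ and an array $a$ with $\bar a=0$, define

$$K(w,a)=\mathbf F(w+a)-\langle g,a\rangle+\frac\ell2\|w-x\|^2-\frac M2\|a\|^2 .$$

This function is strongly convex in $w$ and $(M-L)$-strongly concave in $a$. From now on $(w,a)$ denotes its saddle point, $\mathcal V$ its saddle value, and $d=x-w$. Optimality means

$$\nabla\mathbf F(w+a)=\ell d+g^\circ+Ma .$$

*Step 1: comparison with $\hat x$.* Apply (6) to $w+a$ and $\hat x$. The gradient difference $q'$ has mean $-\ell(w-\hat x)$, so

$$6\rho\|w-\hat x\|^2\le\|q'\|\|a\|-\|q'\|^2/L+2\rho\|a\|^2\le\tfrac94L\|a\|^2 .$$

It follows that

$$\tfrac\ell8\|x-\hat x\|^2\le\tfrac\ell4\|d\|^2+\tfrac34L\|a\|^2.\tag{13}$$

*Step 2: the drift.* Let $J=\langle v,d\rangle+\eta M\langle e^\circ,a\rangle$ and $Z=\|e^\circ-Ma\|^2$. For the pair $y$ and $w+a$,

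$$q'=(v-\ell d)+(e^\circ-Ma),\qquad y'=(d-\eta v)-(\eta e^\circ+a).$$

Expanding the inner product gives

$$J=\langle q',y'\rangle+\ell\|d\|^2+\eta(\|v\|^2+V)-\eta\ell\langle d,v\rangle+\langle e^\circ-Ma,a\rangle .$$

By (6) and Young's inequality,

$$\begin{aligned}\langle q',y'\rangle&\ge Z/L-\tfrac\ell2\big(\|d\|^2+\eta^2\|v\|^2+\eta^2V+\|a\|^2\big),\\ \eta\ell\langle d,v\rangle&\le\tfrac\ell4\|d\|^2+\eta^2\ell\|v\|^2,\\ |\langle e^\circ-Ma,a\rangle|&\le Z/(2M)+\tfrac M2\|a\|^2 .\end{aligned}$$

After applying (13), the losses involving $a$ total at most $M\|a\|^2\le2(Z+V)/M$. The remaining coefficient of $Z$ is nonnegative. Hence

$$J\ge\tfrac\ell8\|x-\hat x\|^2+(1-3\tau)\eta(\|v\|^2+V).\tag{14}$$

*Step 3: one iteration.* Keep $w$ fixed in the next saddle problem and maximize over the second argument. Strong concavity gives

$$\mathcal V^+-\mathcal V\le\ell\langle d,\dot x\rangle-\langle a,\dot g^\circ\rangle+\frac\ell2\|\dot x\|^2+\frac{\|\dot g^\circ\|^2}{2(M-L)} .$$

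By the choice of $M$, the two linear terms have conditional mean $-\eta\ell J$. By (8),

$$\mathbb E_t\big(\|\dot g^\circ\|^2+\|\bar g^+\|^2-\|\bar g\|^2\big)=\omega(V+\|v\|^2-\|\bar g\|^2).$$

Put $\mathcal U=\mathcal V+\|\bar g\|^2/(2(M-L))$. Using (14), $\theta\le1/2$ and $\omega/(M-L)\le(1+2\tau)\eta^2\ell$, we get

$$\mathbb E_t\mathcal U^+-\mathcal U\le-\tfrac\eta8\mathcal M(x)+\eta^2\ell\big(4\tau\|v\|^2+(4\tau-\tfrac14)V\big).$$

Evaluating the objective of $\Psi^+$ at the old $y$ gives

$$\mathbb E_t\Psi^+-\Psi\le-\tfrac\eta2\|v\|^2+\eta(\omega+\theta/2)V\le-\tfrac\eta2\|v\|^2+\tfrac54\eta V .$$

Since $14\tau\le1/4$, the potential $\Phi=\mathcal U-f^*+8\tau\eta\ell(\Psi-f^*)$ satisfies $\mathbb E_t\Phi^+\le\Phi-\frac\eta8\mathcal M(x)$.

*Step 4: bounds on $\Phi$.* Strong concavity gives

$$\mathcal V\ge K(w,0)+\tfrac{M-L}2\|a\|^2\ge f^*+\tfrac{M-L}2\|a\|^2 .$$

Since $\ell\le1/\eta$, we have $\Psi\ge\min G$, where

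$$G(p)=\mathbf F(p)-\langle g^\circ,p\rangle+\tfrac\ell2\|\bar p-x\|^2+\tfrac1{2\eta}\|p^\circ\|^2 .$$

The Hessian of $G$ dominates the form $(1/\eta-\rho)\|p^\circ\|^2$. Also $G(w+a)\ge\mathcal V$ and $\nabla G(w+a)=(M+1/\eta)a$. Therefore $\Psi\ge\mathcal V-\eta M^2\|a\|^2$. Since $8\tau\eta^2\ell M^2=8\tau\omega M\le(M-L)/2$, we conclude that $\Phi\ge0$.

Initially, testing with $w=x_0$ gives $\mathcal V_0\le F(x_0)+\sigma^2/(2(M-L))$. Hence $\Phi_0\le\frac98\Delta_0$, and summing Step 3 proves the lemma. ∎

**Lemma B.5.** *If $\eta\ell>\tau\omega$, then $\sum_t\mathbb E\mathcal M(x_t)\lesssim\Delta_0/\eta$.*

*Proof.* Fix $T$ and write $\|a\|_T^2=\sum_{0\le t<T}\mathbb E\|a_t\|^2$. Put

$$\hat q_t=\nabla\mathbf F(\hat x_t),\qquad\vartheta=1/m+5\eta L,\qquad\mathcal E=\Delta_0/\rho+\eta^2\vartheta\|e\|_T^2 .$$

*Step 1: a comparison inequality.* Let $w$ be a vector determined by the past, and let $q'=q-\nabla\mathbf F(w)$. By (6),

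$$\langle v-\nabla F(w),\bar y-w\rangle=\langle q',y-w\rangle-\langle q',y^\circ\rangle\ge\frac{\|q'\|^2}{2L}-2\rho\|\bar y-w\|^2-\frac52L\eta^2V .$$

Insert this into $\|\bar y-w\|^2=\|x-w\|^2-2\eta\langle v,\bar y-w\rangle-\eta^2\|v\|^2$. Use $2\langle\nabla F(w),v\rangle-\|v\|^2\le\|\nabla F(w)\|^2$ and add the sampling variance. The result is

$$(1-4\eta\rho)\,\mathbb E_t\|x^+-w\|^2\le\|x-w-\eta\nabla F(w)\|^2-\frac\eta L\|q'\|^2+\eta^2\vartheta V.\tag{15}$$

*Step 2: descent.* Take $w=\hat x$, for which $\nabla F(w)=\ell(x-\hat x)$. Then

$$\mathbb E_t\|x^+-\hat x\|^2\le(1-\eta\ell)\|x-\hat x\|^2-\frac\eta L\|q-\hat q\|^2+2\eta^2\vartheta V .$$

The Moreau envelope at $x^+$ is at most $F(\hat x)+\frac\ell2\|x^+-\hat x\|^2$. Telescoping the envelope gives

$$\|x-\hat x\|_T^2\lesssim\mathcal E/(\eta\rho),\qquad\|q-\hat q\|_T^2\lesssim L\mathcal E/\eta.\tag{16}$$

*Step 3: displacement.* Freeze $w=\hat x_s$. For $t\ge s$, the first term on the right of (15) is at most $(1+\eta\ell)(\|x_t-w\|^2+\eta\ell\|x_s-w\|^2)$. Iterating for $j\le1/(\eta\rho)$ steps gives

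$$\mathbb E\|x_{s+j}-x_s\|^2\lesssim\mathbb E\|x_s-\hat x_s\|^2+\eta^2\vartheta\sum_{t=s}^{s+j-1}\mathbb EV_t .$$

Set $x_t=x_0$ for $t<0$. Sum over $s$ using (16). Bound the first $j$ time indices separately, using $\|x_0-\hat x_0\|^2\le2\Delta/\ell$. This gives $\|x_\cdot-x_{\cdot-j}\|_T^2\lesssim\mathcal E/(\eta\rho)$. The norm $\|x_\cdot-x_{\cdot-j}\|_T$ is subadditive in $j$, so for every $j\ge1$,

$$\|x_\cdot-x_{\cdot-j}\|_T\lesssim(1+j\eta\rho)\sqrt{\mathcal E/(\eta\rho)}.\tag{17}$$

*Step 4: gradient variation.* Applying (6) to two proximal points gives

$$\|\hat q_t-\hat q_s\|^2/L\le8\rho\|x_t-x_s\|\|\hat x_t-\hat x_s\|-6\rho\|\hat x_t-\hat x_s\|^2\le3\rho\|x_t-x_s\|^2 .$$

Apply (5) with $y=x_0$ and $z=\hat x_0$. The bracket there is at most $\Delta$, so $\|\hat q_0\|^2\lesssim L\Delta_0$.

Set $q_t=0$ for $t<0$. For $t\ge0$, decompose $q_t=(q_t-\hat q_t)+(\hat q_t-\hat q_0)+\hat q_0$. By (16) and (17),

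$$\begin{aligned}\|q_\cdot-q_{\cdot-j}\|_T&\le2\|q-\hat q\|_T+\sqrt{3L\rho}\,\|x_\cdot-x_{\cdot-j}\|_T+\sqrt j\,\|\hat q_0\|\\&\lesssim(1+j\eta\rho)\sqrt{L\mathcal E/\eta}.\end{aligned}\tag{18}$$

*Step 5: the multipliers.* Let $k_t=\sum_{j\ge1}\omega(1-\omega)^{j-1}q_{t-j}$. Then $g_0=k_0$ and

$$(g-k)^+=(1-\omega)(g-k)+(\mathbf 1_S-\omega)e .$$

The last term is centered and has conditional second moment $\omega(1-\omega)\|e\|^2$. Thus $\|g-k\|_T^2\le\frac12\|e\|_T^2$, and therefore $\|e\|_T\le4\|q-k\|_T$. Average (18) with the geometric weights and use $\eta\rho\gtrsim\omega$ to obtain

$$\|e\|_T^2\lesssim\eta L\rho^2\mathcal E/\omega^2 .$$

By (12), $\eta^2\vartheta\|e\|_T^2\lesssim(c^3+5c^4)\mathcal E$. For small $c$ it follows that $\mathcal E\le2\Delta_0/\rho$. The first bound in (16) now proves the lemma, uniformly in $T$. ∎

### B.3 Lower Bounds

The proof uses Lemma B.6, stated after it, which constructs an exact slow mode of the expected iteration.

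*Proof of Theorem 4.7.* In class II, a quadratic $F_i$ with curvature in $[-\rho,L]$ is realized by $f_i=\frac\mu2\phi_i^2+F_i(\lambda)$.

In class I, consider the Hessians $\begin{pmatrix}\mu&\beta\\\beta&\zeta\end{pmatrix}$, with $(\beta,\zeta)$ on the segment from $(\sqrt{L^2-\mu^2},-\mu)$ to $(0,L)$. They have norm at most $L$, and their Schur complements cover $[-\rho,L]$. So every scalar quadratic with curvature in this interval is realized.

Take $F_1=-\frac\rho2\lambda^2$, take $F_i=\frac{\rho}{2(n-1)}\lambda^2$ for $i>1$, and let $x_0=1$. If $\eta\rho\ge1$, the first subproblem for $i=1$ is unbounded below. Assume from now on that $\eta\rho<1$.

*Part 1.* In class I, let $k$ of the scalars $H_i^0$ equal $-\rho$ and let the others equal $k\rho/(n-k)\le L$. Their mean is zero and their mean square is $D_*$. Multiply them all by a number slightly below one.

In class II, take $L'<L$ and $\rho'<\min\{\rho,L'\}$ close to $L$ and $\rho$. Use each of the two matrices

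$$H^0_\pm=\begin{pmatrix}0&\pm\sqrt{L'\rho'}\\\pm\sqrt{L'\rho'}&L'-\rho'\end{pmatrix}$$

$\lfloor n/2\rfloor$ times, and use their average once if $n$ is odd. The eigenvalues of $H^0_\pm$ are $L'$ and $-\rho'$.

In both classes, the quantity $D$ of Lemma B.6 can be made to satisfy $\eta^2D>\omega$. A small $s<0$ then gives $\epsilon>0$. The instance is admissible, $F$ is strongly convex, and $\mathbb Ex_t=(1-s)^tx_0$ grows geometrically. Here $f$ is a positive definite quadratic form, so the residual sums are infinite.

*Part 2.* First take $f_i=\frac\mu2\phi_i^2+\frac\epsilon2\lambda^2$ with small $\epsilon$, and $x_0=1$. Then $\mathbb Ex_t=(1+\eta\epsilon)^{-t}$ and $\Delta_0\le\epsilon$. Each residual is at least $\epsilon^2x_t^2/4$, so

$$\text{each residual sum is at least }\Delta_0/(8\eta).\tag{19}$$

By Part 1 we may assume $\eta^2L\rho\le3\omega$. Then (19) accounts for the first two terms of $\Lambda$.

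Let $\Lambda_3$ be the third term, and let $\chi=\max\{L/\rho,\rho/L\}$. The ratio of $\Lambda_3$ to the second term is $(n/(\chi m^3))^{1/6}$. It therefore remains to treat the case

$$n\ge2\chi m^3,\qquad\eta\Lambda_3\ge1 .$$

In this case $\theta\ge1/(2m)$. Put $\nu=\min\{L,\rho\}/4$, $o=(1,1)^\top/\sqrt2$ and $k=\lfloor n/(2\chi)\rfloor$. Define

$$H_i^0=\operatorname{diag}(0,\nu)+h_i\,oo^\top,\qquad h_i=\mp\tfrac14\max\{L,\rho\}\,(\mathbf 1_{i\le k}-k/n),$$

with the minus sign in class I and the plus sign in class II. Then $D=\|h\|^2/2\in[L\rho/256,L\rho/64]$.

Apply Lemma B.6 with small $s>0$. It gives $\epsilon>0$, $\Delta_0\lesssim s/\eta$ and $\sigma^2=O(s^2)$. Write $\mathsf V_T=\sum_{t<T}\mathbb EV_t$. Jensen's inequality gives

$$\mathsf V_\infty\ge\sum_t\|\mathbb Ee_t^\circ\|^2\gtrsim sL\rho/\omega^2\gtrsim\eta L\rho\Delta_0/\omega^2.\tag{20}$$

In class I, realize this instance as

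$$f_i=\tfrac\mu2\phi_i^2+\tfrac L2\mathbf 1_{i\le k}\,\phi_i\langle o,\lambda\rangle+\tfrac12\lambda^\top C\lambda-\langle w_i,\lambda\rangle,\qquad C=\operatorname{diag}(\epsilon,\nu)+\frac{k\rho}{4n}oo^\top .$$

It is $L$-smooth because $\mu\le L/2$ and $\|C\|\le L/2$.

Let $\mathsf G$ be the residual sum, which we may assume finite. On $\mathbb R^2$, define the linear forms

$$\pi(a)=a^{(2)}-a^{(1)},\qquad\psi(a)=\nu a^{(2)}-\epsilon a^{(1)} .$$

Since $\pi(o)=0$, we have $\pi(H_ia)=\psi(a)$ for every $i$. We claim that

$$\|\psi(x)\|_\infty^2:=\sum_{t\ge0}\mathbb E\psi(x_t)^2\lesssim\mathsf G,\qquad\|v\|_T\lesssim\sqrt{\mathsf G}+\eta\sqrt{L\rho\mathsf V_T}.\tag{21}$$

In class I, this follows from $\pi(\nabla_\lambda f(\tilde\phi,x))=\psi(x)$ and $\nabla_\lambda f(\tilde\phi,x)=(I+\eta C)v$. In class II, it follows from $\|\nabla F(x)\|^2\le4\mathcal M(x)$, $\bar y=\mathbb E_tx^+$ and $\|v-\nabla F(\bar y)\|\le\eta\|h\|\sqrt V$.

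Next, $\pi(e)=\psi(y)-\psi(z)+\pi(r)$. The update of $z$ gives

$$\|\psi(z)\|_T^2\le\psi(x_0)^2/\omega+\|\psi(y)\|_T^2 .$$

Also $\|\psi(y)\|^2\le\mathbb E_t\psi(x^+)^2+\eta^2\|\psi(e^\circ)\|^2$ and $\psi(x_0)^2\le2\sigma^2$. For small $\epsilon$ we have $\|a\|^2\lesssim\pi(a)^2+\psi(a)^2/\nu^2$ on $\mathbb R^2$. Since $\eta\nu\le1$, these facts imply

$$\mathsf V_T\lesssim\nu^{-2}\|\psi(e^\circ)\|_T^2+\mathsf G+\sigma^2/\omega.\tag{22}$$

Now sum the identity

$$\mathbb E_t\psi(x^+)^2=(\psi(x)-\eta\psi(v))^2+\eta^2\theta\|\psi(e^\circ)\|^2$$

over $t<T$. We have $|\psi(v)|\le2\nu\|v\|$, and $\mathbb E\psi(x_T)^2\to0$ by (21). Cauchy–Schwarz, (21) and (22) give

$$\eta\theta\nu\,\mathsf V_T\lesssim\mathsf G+\eta\sqrt{L\rho\,\mathsf G\,\mathsf V_T}+\sigma^2/\omega+o(1)\qquad(T\to\infty).$$

In particular $\mathsf V_\infty$ is finite. By (20), the term $\sigma^2/\omega=O(s^2)$ can be absorbed on the left when $s$ is small. Hence

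$$\mathsf G\gtrsim\mathsf V_\infty\min\Big\{\eta\theta\nu,\frac{\theta^2\nu^2}{L\rho}\Big\}\gtrsim\Delta_0\min\Big\{\eta^2\Lambda_3^3,\ \eta\Big(\frac{\nu n}{m^2}\Big)^2\Big\}.$$

Finally, $(4\nu n/m^2)^3=\Lambda_3^3\,n/(\chi m^3)\ge\Lambda_3^3$ and $\eta\Lambda_3\ge1$. Thus $\mathsf G\gtrsim\Lambda_3\Delta_0$.

*Part 3.* Take $f_i=\frac L4(\phi_i-\lambda/2)^2+\frac\epsilon2\lambda^2$ and $x_0=1$. Put $\zeta=1/(1+\eta\epsilon)$ and $a=x-\bar z$. Then $\mathcal R(\phi^t,x_t)\ge L^2a_t^2/16$ and

$$\mathbb Ea_{t+1}=(1-\omega)(\mathbb Ea_t-\eta\epsilon\zeta^{t+1}).$$

It follows that $|\mathbb Ea_t|\ge\eta\epsilon\zeta^t\sum_{j=1}^t(1-\omega)^j$. As $\epsilon\to0$, the sum in (2) divided by $\Delta_0$ therefore has lower limit at least $\eta L^2(1-\omega)^2/(16\omega^2)$. The larger of this and $1/(8\eta)$ is $\gtrsim L(n/m-1)$. Also $1/(8\eta)>L\kappa/8$. Together with (19), this proves Part 3. ∎

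**Lemma B.6.** *Let $H_i^0$ be symmetric matrices with $I+\eta H_i^0\succ0$. Suppose their mean is positive semidefinite, with kernel spanned by a unit vector $p$. Put $D=\frac1n\sum_i\|H_i^0p\|^2$. For all sufficiently small $|s|$ there are a scalar $\epsilon$, a point $x_0$ and an array $w$ with $\bar w=0$, satisfying*

$$\epsilon=\frac s\eta\Big(1-\frac{\eta^2D}\omega\Big)+O(s^2),\qquad x_0=p+O(s),\qquad w_i=H_i^0p+O(s),$$

*with the following property. For $H_i=H_i^0+\epsilon pp^\top$ and $F_i(\lambda)=\frac12\lambda^\top H_i\lambda-\langle w_i,\lambda\rangle$,*

$$\mathbb Ex_t=(1-s)^tx_0,\qquad\mathbb Ee_t^\circ=-(1-s)^t\frac s\omega w,\qquad\Delta=\frac\epsilon2+O(s^2),\qquad\sigma^2=O(s^2),$$

*where the formula for $\Delta$ requires $\epsilon\ge0$. The $O(\cdot)$ terms refer to $s\to0$ with all other data fixed.*

*Proof.* For these losses, $(I+\eta H_i)y_i=x+\eta(g_i^\circ+w_i)$. By (7) and (8), the expectation of the pair $(x,g^\circ+w)$ follows the linear map

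$$(x,\;g^\circ+w)\longmapsto\big(\bar y,\;g^\circ+w-\tfrac\omega\eta y^\circ\big).$$

The initial pair $(x_0,w)$ is an eigenvector with eigenvalue $1-s$ if $y_0=(1-s)x_0+\frac{s\eta}\omega w$. This holds when

$$H_i\Big((1-s)x_0+\frac{s\eta}\omega w_i\Big)=\frac s\eta x_0+\Big(1-\frac s\omega\Big)w_i,\qquad i=1,\dots,n.\tag{23}$$

Write $x_0=p+x^\perp$ with $x^\perp\perp p$. Then (23) is a system of $nd$ equations in the $nd$ unknowns $(\epsilon,x^\perp,w)$. At $s=0$ it has the solution $(0,0,(H_i^0p)_i)$. Its Jacobian there is

$$(\epsilon',x',w')\longmapsto(\epsilon'p+H_i^0x'-w_i')_i .$$

Averaging over $i$ shows that a kernel element has $\epsilon'=0$ and $x'=0$, and then $w'=0$. The implicit function theorem gives a smooth branch of solutions.

Average (23) and take the inner product with $p$. This gives $(1-s)\epsilon+\frac{s\eta}\omega(D+O(s))=s/\eta$, which is the stated expansion of $\epsilon$. The formula for $\mathbb Ee_t^\circ$ follows from $y^\circ=-\eta e^\circ$. The formulas for $\Delta$ and $\sigma^2$ follow from $x^\perp=O(s)$ and $H_ix_0-w_i=O(s)$. ∎

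### B.4 Preconditioned Algorithm

*Proof of Corollary 4.9.* Let $P=\operatorname{blkdiag}(\eta_jI)$. In the variable $P^{-1/2}\lambda$, P²D-VI is PD-VI with step one.

Assumption 4.4 gives $\|P\,[H_{\lambda\phi}\ \ H_{\lambda\lambda}]\|\le s$. The argument of Lemma A.1 bounds the second factor in (4) by $\kappa=L_\phi/\mu$. The symmetric matrices $P^{1/2}H_{\lambda\lambda}P^{1/2}$ and $P^{1/2}\nabla^2F_iP^{1/2}$ are similar to $PH_{\lambda\lambda}$ and $P\nabla^2F_i$. Their norms are therefore at most $s$ and $s\kappa$.

So the rescaled reduced losses have curvature in $[-s\kappa,s]$, and the rescaled global gradient is $s$-Lipschitz in the global variable. These are the only properties that Appendix B.1 uses to bound the global-gradient part of (1). Apply that argument with $(\eta,L,\rho)=(1,s,s\kappa)$ and $\Theta\le3/4$. ∎
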